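# A short proof of the 1 − O(1/d) bound for isotropic algorithms, by projection on a plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an algorithm in $\mathbb R^d$, $d\ge2$, that builds each new point by moving from a visited point along a fresh, uniformly random direction. The step size is arbitrary and may depend on that direction. Gelly, Mary and Teytaud showed that the expected logarithmic progress of such a step toward the optimum is at most $O(1/d)$. We prove this in a few lines, with the bound $(\ln 2)/d$, which is attained for $d=2$. The proof projects the direction on a plane and applies the arithmetic–geometric mean inequality once. It does not use the distribution of the angle in dimension $d$. We then show that the optimal step size gives progress $1/(4d)+O(1/d^2)$, and that no algorithm of this form converges linearly with a constant below $2^{-1/d}$.

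## 1 Introduction: why a plane is enough

The main result of [3], its Theorem 2, says that a perfect step size cannot make up for a random direction: the expected logarithmic progress per step remains $O(1/d)$. The proof there writes the expectation as a tail integral and imports the Beta law of the squared cosine of a random angle. It then uses the asymptotics of a ratio of Gamma functions, exchanges two integrals and splits the remaining one. Jägersküpper [5, 6] proved related lower bounds on running times.

The closest later work, and the shortest proof that I know, is Lemma 4 of Akimoto, Auger and Glasmachers [1], which states the bound $1/d$. As I recall it, their proof starts from the density $\sin^{d-2}\theta$ of the angle, normalized by a Wallis integral. A change of variables and a correlation inequality then give $1/(2(d-1))$. The same logarithmic expectation governs the Kaczmarz algorithm with uniform measurements [2].

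Both proofs estimate an integral whose weight depends on $d$. The proof below has no such integral. A pointwise inequality bounds the progress by a product of two independent factors:

- the squared length of the projection of the direction on a plane, whose mean is $2/d$ by symmetry;
- the best progress in the two-dimensional problem, which does not involve $d$.

The independence of the length and the angle of a projection is classical; see [4, Lemma 5] for another reduction to the plane based on it. I have not seen it combined with the mean inequality to prove this theorem.

Section 2 contains the whole proof of the main theorem. Section 3 treats the optimal step size and complete runs, and Section 4 treats stratified and antithetic directions. Throughout, $d\ge2$, the optimum is placed at the origin, and $[a]^+=\max(a,0)$.

## 2 If the direction is uniform and the step size is free

The algorithm starts from a fixed, finite, non-empty set of non-zero points. Its $n$-th epoch is as follows:

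- Select a visited point $X_n$ by any rule, which may use the position of the optimum. Let $\mathcal F_n$ denote the whole history up to and including this choice.
- Draw $v$ uniformly on the unit sphere, independently of $\mathcal F_n$.
- Select $\sigma\ge0$ by any measurable rule, possibly random and possibly depending on $v$.
- Visit $X_n'=X_n+\sigma v$.

Nothing is assumed about the fitness function. Almost surely $v$ is not parallel to $X_n$, so the origin is never visited. The progress of the epoch is
$$G_n=-\ln\big(\|X_n'\|/\|X_n\|\big).$$

**Theorem 1 (a uniform direction gains at most $1/d$ bit on average).** *For every $d\ge2$ and every algorithm of the form above,*
$$E\big([G_n]^+\mid\mathcal F_n\big)\le\frac{\ln2}{d}.$$
*In particular, $E\,G_n\le E[G_n]^+\le(\ln 2)/d$.*

**Proof.** Condition on $\mathcal F_n$, then rotate and rescale so that $X_n=(-1,0,\dots,0)$. Write the first two coordinates of $v$ in polar form:
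$$(v_1,v_2)=(r\cos\varphi,\ r\sin\varphi),\qquad 0\le r\le1,\quad -\pi<\varphi\le\pi .$$
Rotations of this plane preserve both $r$ and the law of $v$, so $\varphi$ is uniform and independent of $r$. The $d$ numbers $v_i^2$ have equal means and sum to $1$, so $E\,r^2=2/d$.

We have $\|X_n'\|^2=1-2\sigma v_1+\sigma^2$. If $v_1\le0$, this is at least $1$, and $[G_n]^+=0$. Otherwise $|\varphi|<\pi/2$. Completing the square and applying the weighted arithmetic–geometric mean inequality then gives
$$\|X_n'\|^2\ \ge\ 1-v_1^2\ =\ (1-r^2)\cdot1+r^2\cdot\sin^2\varphi\ \ge\ (\sin^2\varphi)^{r^2}.\tag{1}$$
In both cases,
$$[G_n]^+\le r^2\cdot\big(-\ln|\sin\varphi|\big)\,\mathbf 1_{|\varphi|<\pi/2}.$$
The two factors are independent, so
$$E\big([G_n]^+\mid\mathcal F_n\big)\le\frac2d\cdot\frac1\pi\int_0^{\pi/2}-\ln\sin\varphi\,d\varphi=\frac{\ln 2}{d}.\qquad\square$$

**Remark (the last integral).** This is Euler's integral $I=\frac\pi2\ln2$. The inequality $\sin\varphi\ge2\varphi/\pi$ gives $I\le\pi/2$, which already yields the bound $1/d$. For the exact value, integrate $-\ln\sin2\varphi=-\ln2-\ln\sin\varphi-\ln\cos\varphi$ over $(0,\pi/2)$ to get $I=-\frac\pi2\ln2+2I$.

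**Remark (the positive part).** Theorem 2 of [3] is printed for $E\,G_n$, while its proof bounds $E[G_n]^+$. Its finiteness assertion has to be read in the second sense, because very long steps can make $E\,G_n=-\infty$. Indeed, with $s=\sigma/\|X_n\|$ we have $s-1\le e^{-G_n}\le s+1$. Together with Theorem 1, this shows that $E\,G_n$ is finite exactly when $E\ln(1+s)<\infty$.

## 3 If the step size is optimal

For $x\ne0$ and a unit vector $v$, let $v_1=-\langle x,v\rangle/\|x\|$. The best step size from $x$ along $v$ is $\|x\|\,[v_1]^+$, and its progress is
$$H(x,v)=-\tfrac12\ln(1-v_1^2)\,\mathbf 1_{v_1>0}.$$
For uniform $v$, the law of $H(x,v)$ does not depend on $x$. By the symmetry $v\mapsto-v$, its mean is
$$\gamma_d=\tfrac14\,E\big(-\ln(1-v_1^2)\big).$$
Thus $\gamma_d$ is the largest possible value of $E[G_n]^+$, and Theorem 1 says that $\gamma_d\le(\ln2)/d$.

### 3.1 The order $1/d$ is exact

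**Theorem 2 (the best progress is of order $1/(4d)$).** *We have $\gamma_2=(\ln2)/2$, and the sequence $(d\gamma_d)_{d\ge2}$ is non-increasing. For every $d\ge2$,*
$$\frac1{4d}\le\gamma_d\le\frac1{4d}+\frac{4\ln2-1}{d(d+2)}.$$

**Proof.** When $d=2$ we have $r=1$, so the last inequality in (1) is an equality. Hence $\gamma_2=(\ln 2)/2$.

For $2\le k\le d$, write $(v_1,\dots,v_k)=\rho w$ with $\|w\|=1$. As before, $w$ is uniform on the unit sphere of $\mathbb R^k$ and independent of $\rho$, and $E\rho^2=k/d$. The mean inequality gives $1-v_1^2\ge(1-w_1^2)^{\rho^2}$. Therefore $\gamma_d\le(k/d)\gamma_k$, which is the monotonicity.

For the two bounds, put $\psi(s)=-\ln(1-s)-s=\sum_{j\ge2}s^j/j$, so that
$$4\gamma_d=1/d+E\,\psi(v_1^2).$$
The lower bound follows from $\psi\ge0$. The series also shows that $\psi(r^2\cos^2\varphi)\le r^4\psi(\cos^2\varphi)$, whence
$$E\,\psi(v_1^2)\le E\,r^4\cdot E\,\psi(\cos^2\varphi)=\big(2\ln2-\tfrac12\big)E\,r^4 .$$
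Averaging over $\varphi$ gives $E\,v_1^4=\frac38E\,r^4$ and $E\,v_1^2v_2^2=\frac18E\,r^4$. By symmetry of the coordinates,
$$\frac1d=E\Big(v_1^2\sum_{j=1}^d v_j^2\Big)=\frac{3+(d-1)}8\,E\,r^4 .$$
So $E\,r^4=8/(d(d+2))$, and the upper bound follows. $\square$

In particular, $\gamma_d$ decreases with $d$, and $\ln 2$ is the smallest constant $K$ such that $\gamma_d\le K/d$ for all $d\ge2$.

### 3.2 The bound holds along a whole run

Let $m_n$ be the smallest norm among the points visited after $n$ epochs, including the initial points. The next argument, a running minimum followed by the law of large numbers, is the one used in [3] for random step sizes.

**Theorem 3 (the linear rate is at least $1-O(1/d)$).** *For $d\ge2$ and every algorithm of Section 2, almost surely,*
$$\liminf_{n\to\infty}m_n^{1/n}\ \ge\ e^{-\gamma_d}\ \ge\ 2^{-1/d}\ \ge\ 1-\frac{\ln2}d .$$

**Proof.** Let $H_n=H(X_n,v)\ge0$, where $v$ is the direction of epoch $n$. Since $\|X_n\|\ge m_{n-1}$, we have $\|X_n'\|\ge e^{-H_n}m_{n-1}$, and hence $m_n\ge e^{-H_n}m_{n-1}$. By induction,
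$$m_n\ge m_0\exp\big(-(H_1+\dots+H_n)\big).$$
Each $H_n$ is $\mathcal F_{n+1}$-measurable, and its conditional law given $\mathcal F_n$ is always the same. The $H_n$ are therefore independent and identically distributed, with mean $\gamma_d\le(\ln2)/d$. The strong law of large numbers gives the result. $\square$

Consequently, if $m_n\le C^n$ for all large $n$ with positive probability, then $C\ge2^{-1/d}$.

## 4 If several directions are drawn together

Suppose now that an epoch visits $\lambda$ points $X_n+\sigma^{(i)}v^{(i)}$, with progresses $G_n^{(i)}$. The unit vectors $v^{(i)}$ may be dependent, and each $\sigma^{(i)}\ge0$ may depend on all of them.

**Corollary 4 (the bound per evaluation is unchanged).** *Let $d\ge2$. Assume that, given $\mathcal F_n$, the average of the laws of $v^{(1)},\dots,v^{(\lambda)}$ is uniform on the sphere. Then*
$$E\Big(\max_i\,[G_n^{(i)}]^+\ \Big|\ \mathcal F_n\Big)\le\frac{\lambda\ln2}{d}.$$

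**Proof.** The maximum is at most $\sum_iH(X_n,v^{(i)})$. By the assumption, this sum has conditional mean $\lambda\gamma_d$. $\square$

The assumption holds when one direction is drawn uniformly in each of $\lambda$ strata of equal area. It also holds when a fixed set of directions is rotated uniformly at random. The stratified and antithetic samplings recommended in [3] thus obey the same $O(1/d)$ limit per evaluation.

## 5 Conclusion

The main theorem of [3] follows from two facts: (i) a plane carries on average a fraction $2/d$ of the squared length of a uniform direction; (ii) by inequality (1), the progress is at most the fraction carried times the best progress of the planar problem.

As in [3], the directions must be isotropic given the past. The results do not cover adapted covariance matrices, directions correlated across epochs, or new points obtained by recombination.
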